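# Optimal switching strategies for navigation with imperfect sensing in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An animal that stops to correct its course must decide when to stop, usually without knowing its heading exactly. We solve this problem for a constant-speed walker in $d\ge2$ dimensions that pays a fixed cost per reorientation and whose heading undergoes isotropic rotational diffusion, part of which may be hidden from it. Mori and Mahadevan found the optimal strategy in the plane for perfect sensing, and treated imperfect sensing with fixed thresholds. We maximize the long-time speed over all strategies. Progress is possible exactly below a critical cost, which we determine. Below it, if any noise is hidden, the optimal threshold shrinks with the time since the last reorientation and reaches zero at a finite deadline. This strategy is strictly faster than every fixed threshold. A single curve, characterized by a Volterra equation, gives the threshold for all costs. At low noise we obtain the speed explicitly, with an error bound uniform in dimension and observability. In the plane, the low-noise speed loss of the best fixed threshold is reduced by a factor that tends to $\sqrt{3/5}$ as observability vanishes.

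## 1. Introduction

Holding a straight course is difficult when the ground, the body and the senses are all noisy. Dung beetles manage it by interrupting their rolling to take a new bearing from the sky, and they do so more often when disturbed [1,2]. Each stop restores accuracy but loses distance, which makes the timing of the stops a problem in optimal control.

Peleg and Mahadevan studied this trade-off numerically [3]. Using the theory of optimal resetting [5], Mori and Mahadevan [4] solved it for a planar walker that knows its heading exactly. With speed $v_0$, rotational diffusivity $D$ and cost $x_c$ per stop, the walker should reorient at a fixed angle $\theta_a$, where

$$\tfrac12\theta_a\sin\theta_a+\cos\theta_a=1-\frac{Dx_c}{v_0},\qquad \frac{v^*}{v_0}=\frac{\sin\theta_a}{\theta_a},\tag{1.1}$$

provided $Dx_c/v_0<2$. For partial or noisy observations, they assumed a fixed threshold and optimized its value. More recent work bounds the speed when run durations are drawn from a prescribed distribution [6], or optimizes steering at a given information rate [7]. To our knowledge, the best strategy in the imperfect-sensing models of [4] has not been determined.

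A fixed threshold ignores the fact that hidden errors grow with the time since the last stop. This effect is familiar in economics, where Bonomo, Carvalho and Garcia [8] formulated price setting as a stopping problem for an estimated error and an elapsed time. In control engineering, event-triggered sampling of Brownian motion with a quadratic cost has a closed-form solution [9], whose form we borrow for our low-noise comparison function.

Here we determine the optimal strategy and speed for every dimension, observability and cost, with Eq. (1.1) as the planar, fully observed case. In both imperfect-sensing models of [4], the resulting speed is strictly higher than the one found there whenever progress is possible. We also correct the critical noise levels given for those models. The proofs use standard tools of optimal stopping, which we credit where they appear.

## 2. Mathematical model

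An agent moves at speed $v_0$ in $\mathbb R^d$ and seeks to advance along the unit vector $e_1$. We write $n=d-1\ge1$. The body frame is a rotation $R(t)$, and the heading $Re_1$ makes an angle $\theta$ with $e_1$, so that $\dot x=v_0\cos\theta$. During a *run*, the interval between two reorientations,

$$dR=R\circ\big(\sqrt{2D_1}\,dB_1+\sqrt{2D_2}\,dB_2\big),\qquad d\hat R=\hat R\circ\sqrt{2D_1}\,dB_1 .\tag{2.1}$$

Here $\circ$ is the Stratonovich product, $D_1>0$ and $D_2\ge0$. The matrices $B_1,B_2$ are antisymmetric, and their entries above the diagonal are independent standard Brownian motions.

The agent senses $B_1$ but not $B_2$. Thus $\hat R$ is its dead-reckoning estimate of $R$, and we call the angle $\theta_1\in[0,\pi]$ between $\hat Re_1$ and $e_1$ the *sensed deviation*. For $d=2$, this is the partial-observability model of [4], with observability ratio $\ell=D_1/D_2$.

Initially $R=\hat R=I$. A reorientation restores this state at a cost $x_c>0$ and starts a new run with fresh noise. A *strategy* chooses the length of each run as a stopping time. It may use the sensed noise of the current run, the entire history of earlier runs, and independent randomization. If $N(t_f)$ counts the reorientations up to time $t_f$, the net displacement and the speed are

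$$G(t_f)=\langle x(t_f)-x_cN(t_f)\rangle,\qquad \limsup_{t_f\to\infty}G(t_f)/t_f .\tag{2.2}$$

From now on, time is measured in units of $1/D_1$ and speed in units of $v_0$.

| Symbol | Description |
|---|---|
| $t$ | Time since the last reorientation |
| $z=D_1x_c/v_0$ | Scaled cost, or equivalently scaled noise |
| $k=nD_2/D_1=n/\ell$ | Decay rate due to hidden noise |
| $w(\theta,v)$ | Value of one run when time is charged at rate $v$ |
| $b(v)$ | Threshold curve |
| $v^*$ | Maximal speed |
| $T$ | Length of an optimal run |

## 3. Analysis of the model and results

### (a) Optimal control framework

We first average over the hidden noise. Since $dB_i\,dB_i=-nI\,dt$, Itô's formula shows that $Q=R\hat R^{\mathsf T}$ obeys, in scaled time,

$$dQ=\sqrt{2/\ell}\;R\,dB_2\,\hat R^{\mathsf T}-kQ\,dt .$$

The process $B_2$ remains Brownian when the whole path of $B_1$ is given. Hence $\langle Q(t)\mid B_1\rangle=e^{-kt}I$, and

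$$\langle\cos\theta(t)\mid B_1\rangle=e^{-kt}\cos\theta_1(t).\tag{3.1}$$

The estimated heading is a Brownian motion on the unit sphere. Its polar angle is a diffusion $X_t$ with generator

$$L=\partial_\theta^2+(n-1)\cot\theta\,\partial_\theta=y(2-y)\partial_y^2+n(1-y)\partial_y,\qquad y=1-\cos\theta,$$

and $L\cos\theta=-n\cos\theta$. We denote its transition density by $p_t(\theta,\theta')$, and averages started from $X_0=\theta$ by $\langle\cdot\rangle_\theta$.

As is usual in long-time impulse control (see, e.g., [10]), we consider a single run and charge for time at a rate $v\ge0$:

$$w(\theta,v)=\sup_\tau\Big\langle\int_0^\tau f(X_t,t)\,dt\Big\rangle_\theta,\qquad f(\theta,t)=e^{-kt}\cos\theta-v.\tag{3.2}$$

The supremum is over bounded stopping times. It takes the same value in every filtration for which $X$ is Markov.

**Lemma 1.** *The function $w$ is continuous, takes values in $[0,2]$, is nonincreasing in both variables, and is convex in $v$. It is positive if $\cos\theta>v$, and vanishes if $v\ge1$ or $\theta=\pi$.*

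The proof is in Appendix A. The lemma allows us to define

$$b(v)=\min\{\theta:\ w(\theta,v)=0\}.$$

This function is nonincreasing, vanishes for $v\ge1$, and satisfies $b(v)\ge\arccos v$ on $[0,1]$. At time $t$ into a run, the remaining value is

$$U(\theta,t)=e^{-kt}w(\theta,ve^{kt}),$$

which vanishes exactly when $\theta\ge b(ve^{kt})$. For $k>0$ and $0<v<1$, the reward $f$ is negative after $t_v=k^{-1}\ln(1/v)$, so the horizon is effectively finite.

We use two standard facts.

**Optimal stopping** [11, §2]. For a continuous strong Markov process with a bounded continuous running reward $f$, a finite horizon and a continuous value $U$, the process

$$M_t=U(X_t,t)+\int_0^tf(X_s,s)\,ds\tag{3.3}$$

is a supermartingale. From any time onward, it is a martingale until the next zero of $U(X_t,t)$.

**Comparison.** Let $V\ge0$ be bounded, and $C^1$ and piecewise $C^2$ in $(y,t)$. Itô's formula gives two implications.

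- If $(\partial_t+L)V+f\le0$ almost everywhere, then $w(\theta,v)\le V(\theta,0)$.
- If $(\partial_t+L)V+f\ge0$ on $\{V>0\}$, and the exit time from this set has finite mean, then stopping at that time earns at least $V(\theta,0)$. In particular, $w(\theta,v)\ge V(\theta,0)$.

### (b) Optimal navigation strategy

Let $\phi$ solve $L\phi=k\phi$ on $[0,\pi)$ with $\phi(0)=1$ and $\phi'(0)=0$. Explicitly,

$$\phi(\theta)={}_2F_1\big(a_+,a_-;\tfrac n2;\sin^2\tfrac\theta2\big),\qquad a_++a_-=n-1,\quad a_+a_-=k,$$

which in the plane is $\cosh(\theta/\sqrt\ell)$. Define

$$m=\sup_{0\le\theta<\pi}\frac{-\cos\theta}{\phi(\theta)},\qquad z_c=\frac{1+m}{n+k}.\tag{3.4}$$

For a candidate threshold curve $c$, define also

$$\Phi_c(\theta,v)=\int_0^{t_v}dt\int_0^{c(ve^{kt})}d\theta'\;p_t(\theta,\theta')\,\big(e^{-kt}\cos\theta'-v\big).$$

**Theorem 1.** *Let $d\ge2$, $k\ge0$ and $z>0$.*

*(i) If $z\ge z_c$, no strategy has positive speed. If $z<z_c$, the equation $w(0,v^*)=z$ has a unique root $v^*\in(0,1)$, and every strategy satisfies $G(t_f)\le v^*t_f+z$ for all $t_f$. The strategy*

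$$\text{reorient as soon as}\quad\theta_1\ge b\big(v^*e^{kt}\big)\tag{3.5}$$

*satisfies $G(t_f)\ge v^*t_f$ for all $t_f$, and is therefore optimal.*

*(ii) If $k=0$, then $z_c=2/n$. For $z<z_c$, the constant threshold $\theta_a=b(v^*)\in(0,\pi)$ and the speed are determined by*

$$v^*=\frac{\sin^n\theta_a}{n\int_0^{\theta_a}\sin^{n-1}s\,ds},\qquad z=\frac{1-\cos\theta_a}{n}-v^*\int_0^{\theta_a}\frac{\int_0^u\sin^{n-1}s\,ds}{\sin^{n-1}u}\,du.\tag{3.6}$$

*(iii) If $k>0$, the supremum in Eq. (3.4) is attained at a unique $\theta_c\in(\pi/2,\pi)$. The curve $b$ decreases continuously and strictly from $b(0)=\theta_c$ to $b(1)=0$. Among continuous functions $c:(0,1]\to[0,\pi)$ with $c(v)\ge\arccos v$, it is the unique solution of*

$$\Phi_c(c(v),v)=0,\qquad0<v<1.\tag{3.7}$$

*Moreover $w=\Phi_b$ for $0<v<1$, so the speed is determined by $\Phi_b(0,v^*)=z$.*

*(iv) If $k>0$ and $z<z_c$, the upper end of the distribution of $T$ is the deadline*

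$$t_{\max}=k^{-1}\ln(1/v^*).\tag{3.8}$$

*Every other stopping rule with finite positive mean, applied independently in each run, is strictly slower than (3.5). In particular, fixed thresholds, timers and Poissonian reorientation are all strictly suboptimal.*

The curve $b$ does not depend on the cost. Changing $z$ only changes the point $v^*$ at which each run starts along it. By part (i), the strategy (3.5) is also within one reorientation cost of the optimum on every finite horizon.

For $d=2$, Eq. (3.6) is Eq. (1.1). For $d=3$, it becomes

$$v^*=\cos^2(\theta_a/2),\qquad z=1-v^*+v^*\ln v^*.$$

We now derive the explicit formulae and part (i). The rest of the proof is in Appendix B.

*Perfect sensing.* Let $k=0$ and $0<v<1$. The mean of $\cos s$ on $[0,\beta]$ with weight $\sin^{n-1}s$ decreases strictly from 1 to 0 as $\beta$ goes from 0 to $\pi$. Choose $\beta$ so that this mean equals $v$, and set

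$$V(\theta)=\int_\theta^\beta\frac{du}{\sin^{n-1}u}\int_0^u(\cos s-v)\sin^{n-1}s\,ds\quad(\theta\le\beta),$$

with $V=0$ beyond $\beta$. The inner integral is positive for $0<u<\beta$ and vanishes at $\beta$. Thus $V$ is $C^1$ and positive on $[0,\beta)$. There $LV+f=0$, while beyond $\beta$ we have $LV+f=\cos\theta-v<0$.

Comparison gives $w=V$ and $b(v)=\beta$, and Itô's formula shows that $M$ is a martingale until $X$ reaches $\beta$. Evaluating $V(0)$ gives Eq. (3.6). As $v\downarrow0$, monotone convergence gives $w(0,0)=\int_0^\pi n^{-1}\sin u\,du=2/n=z_c$.

*Critical noise.* Let $k>0$. Since $(\sin^{n-1}\!\theta\,\phi')'=k\sin^{n-1}\!\theta\,\phi$, the function $\phi$ is strictly increasing. The Wronskian identity for $\phi$ and $\cos\theta$ reads

$$\Big(\frac{-\cos\theta}{\phi}\Big)'=\frac{(n+k)\Lambda(\theta)}{\phi^2\sin^{n-1}\theta},\qquad\Lambda(\theta)=\int_0^\theta\phi(s)\cos s\,\sin^{n-1}s\,ds .$$

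The function $\Lambda$ increases up to $\pi/2$ and then decreases. Pairing $s$ with $\pi-s$ shows that its limit at $\pi$ is negative. It therefore has a unique zero $\theta_c\in(\pi/2,\pi)$, which is the unique maximizer in Eq. (3.4), and $0<m<1$.

Set $W=(\cos\theta+m\phi)/(n+k)$ on $[0,\theta_c]$, and $W=0$ beyond. Then $W$ is $C^1$ and positive on $[0,\theta_c)$. The quantity $(L-k)W+\cos\theta$ vanishes below $\theta_c$ and equals $\cos\theta<0$ above it. Comparison with $V=e^{-kt}W$ gives $w(\cdot,0)=W$. Hence $w(0,0)=z_c$ and $b(0)=\theta_c$.

*From one run to the whole trajectory.* By Lemma 1, $w(0,\cdot)$ is continuous, convex, positive on $[0,1)$ and zero at 1. It therefore decreases strictly from $z_c$ to 0, so $v^*$ exists and is unique when $z<z_c$.

Take any strategy. We may assume $\langle N\rangle<\infty$, since otherwise $G=-\infty$. Let run $i\ge0$ start at time $\tau_i$, let $X^{(i)}$ be its sensed deviation, and let $\sigma_i$ be its length truncated at the final time $t_f$. By Eq. (3.1),

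$$G(t_f)-vt_f=\sum_{i\ge0}\Big\langle\mathbf 1_{\{\tau_i\le t_f\}}\int_0^{\sigma_i}f(X^{(i)}_t,t)\,dt\Big\rangle-z\langle N\rangle.\tag{3.9}$$

Given the earlier runs, $\sigma_i$ is a bounded stopping time, so term $i$ is at most $w(0,v)\,\mathbb P(\tau_i\le t_f)$. Therefore

$$G(t_f)-vt_f\le w(0,v)\,(1+\langle N\rangle)-z\langle N\rangle .$$

For $z\ge z_c$, the choice $v=0$ gives $G\le z_c$. For $z<z_c$, the choice $v=v^*$ gives $G\le v^*t_f+z$.

Under the strategy (3.5), run lengths are positive, independent and identically distributed, so $\langle N\rangle<\infty$. The martingale property of $M$ shows that term $i$ equals

$$\big\langle\mathbf 1_{\{\tau_i\le t_f\}}\,[\,z-U(X^{(i)}_{\sigma_i},\sigma_i)\,]\big\rangle .$$

Here $U$ vanishes for every completed run, and is at most $w(0,v^*)=z$ for the one run still in progress. Summing gives $G\ge v^*t_f$. This proves (i) and (ii). ∎

### (c) The low-noise regime

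Let $\alpha$ be the positive root of $2\alpha^2=(1-\alpha)(k+n\alpha)$, and define

$$\alpha=\frac{n-k+\sqrt{(n-k)^2+4k(n+2)}}{2(n+2)},\qquad\Gamma=2(k+n\alpha),\qquad\mu=\sqrt{\Gamma z}.$$

**Theorem 2.** *For all $d\ge2$, $k\ge0$ and $z>0$, with $v^*=0$ when $z\ge z_c$,*

$$\big|\,v^*-\big(1-\sqrt{\Gamma z}\big)\big|\le3\Gamma z.\tag{3.10}$$

*If $\mu+3\mu^2<1$, the explicit rule*

$$\text{reorient as soon as}\quad kt+\alpha(1-\cos\theta_1)\ge\mu\tag{3.11}$$

*has speed at least $1-\mu-3\mu^2$. For fixed $d$, fixed $k>0$ and every integer $p\ge1$,*

$$\lim_{z\to0}\big\langle(1-T/t_{\max})^p\big\rangle=\frac1{{}_1F_1\big(-p;\,n/2;\,-k/(2\alpha)\big)}.\tag{3.12}$$

*Proof.* The equation for $\alpha$ gives $\alpha<1$ and $2\alpha\ge n(1-\alpha)$, so $\alpha\ge1/3$. It follows that $2/\Gamma\le2n/\Gamma\le1/\alpha\le3$.

For any $\mu>0$, put

$$q=\mu-kt-\alpha y,\qquad V=\max(q,0)^2/\Gamma .$$

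This truncated square is modelled on the quadratic-cost solution of [9]. Using $4\alpha^2/\Gamma=1-\alpha$, we find on $\{q>0\}$ that

$$(\partial_t+L)V+f=1-v-\mu+\mathcal E,$$

$$\mathcal E=\frac{2\alpha y\,(nq-\alpha y)}{\Gamma}+\big(e^{-kt}-1+kt\big)+y\big(1-e^{-kt}\big).$$

On this set, $q$, $kt$ and $\alpha y$ are nonnegative and sum to $\mu$. Hence

$$-3\mu^2\le\mathcal E\le3\alpha y\,(q+kt)+\tfrac12(kt)^2\le\tfrac54\mu^2 .$$

Let $v_\pm=1-\mu\pm3\mu^2$. For $v=v_+$, we have $(\partial_t+L)V+f\le0$ on $\{q>0\}$. On $\{q\le0\}$,

$$f\le e^{-kt-y}-v_+\le e^{-\mu}-v_+\le0 .$$

For $v=v_-$, we have $(\partial_t+L)V+f\ge0$ on $\{q>0\}$. If $v_->0$, then $\mu<1/2$, so this set lies in the cap $y<3/2$ and its exit time has finite mean. Comparison yields

$$w(\theta,v_+)\le\frac{\max(\mu-\alpha y,0)^2}{\Gamma}\le w(\theta,v_-),\tag{3.13}$$

where the second inequality requires $v_->0$.

Take $\theta=0$ and $\mu^2=\Gamma z$. Then $v_-\le v^*\le v_+$, the lower bound being trivial if $v_-\le0$. This is Eq. (3.10). The rule (3.11) earns at least $z$ per run when time is charged at rate $v_-$, so by the renewal-reward theorem its speed is at least $v_-$.

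Comparing the zero sets in Eq. (3.13) as $\mu$ varies gives

$$1-\cos b(1-\lambda)=\lambda/\alpha+O(\lambda^2),\qquad\lambda\to0.\tag{3.14}$$

For the last claim, we use polynomial martingales, as in Shepp's treatment of square-root boundaries [14]. Let $s=t_{\max}-t$ and

$$H(y,s)=\sum_{j=0}^p\binom pj\frac{(y/2)^j\,s^{p-j}}{(n/2)_j}=s^p\,{}_1F_1\big(-p;\tfrac n2;-\tfrac y{2s}\big).$$

Termwise differentiation gives $\partial_sH=(2y\partial_y^2+n\partial_y)H$. Now $t_{\max}\sim\mu/k$, and by Eq. (3.14) both $y$ and $s$ are $O(\mu)$ throughout a run. Therefore

$$(\partial_t+L)H=-y^2H_{yy}-nyH_y=O(\mu^p).$$

By Itô's formula, the mean of $H$ at time $T$ is $t_{\max}^p+O(\mu^{p+1})$. At that time $y=ks/\alpha+O(\mu^2)$, again by Eq. (3.14). Dividing by $t_{\max}^p$ gives Eq. (3.12). ∎

Setting $p=1$ gives $\langle T\rangle\sim2\sqrt{z/\Gamma}$. Since $T/t_{\max}\in[0,1]$, the moments (3.12) determine its limiting distribution.

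### (d) Additional sources of uncertainty

#### (i) Partial observability in the plane

For $d=2$, Theorem 2 gives

$$v^*=1-\sqrt{\frac{\big(5+\ell+\sqrt{\ell^2+10\ell+1}\big)\,z}{3\ell}}+O(z).\tag{3.15}$$

The best fixed threshold has speed loss $\sqrt{2(5+\ell)z/(3\ell)}$ to leading order [4, Eq. (3.17)]. The ratio of the two losses as $z\to0$ is

$$\left[\tfrac12+\tfrac12\sqrt{1-24/(5+\ell)^2}\right]^{1/2}<1 .$$

This is about $0.888$ at $\ell=1$, and tends to $\sqrt{3/5}\approx0.775$ as $\ell\to0$.

The critical noise is $z_c=\ell(1+m)/(1+\ell)$, where

$$m=\frac{-\cos\theta_c}{\cosh(\theta_c/\sqrt\ell)},\qquad\tan\theta_c=-\frac{\tanh(\theta_c/\sqrt\ell)}{\sqrt\ell}.$$

Equation (3.18) of [4] uses the angle $\pi$ in place of $\theta_c$, and so gives a strictly smaller value for every finite $\ell$. This particular correction comes from the choice of angle, and does not require a moving threshold.

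#### (ii) Measurement errors

Suppose that the heading is driven by $\sqrt{2D}\,B$, while the sensor reports $Y=\sqrt{2D}\,B+\sqrt{2D'}\,B'$ with $B'$ an independent copy of $B$. Let $r=D/D'$ be the signal-to-noise ratio.

The Brownian motions $rY/(1+r)$ and $\sqrt{2D}\,B-rY/(1+r)$ are jointly Gaussian and uncorrelated, hence independent. We therefore recover Eq. (2.1) with

$$D_1=\frac{rD}{1+r},\qquad D_2=\frac D{1+r},\qquad\ell=r,$$

and both theorems apply. In the plane, positive speed is possible exactly when

$$Dx_c/v_0<1+m .$$

This limit exceeds 1 for every $r>0$. In contrast, the limit in [4, Eq. (3.21)], obtained by setting a threshold of $\pi$ on the raw signal, vanishes as $r\to0$. An arbitrarily poor sensor thus leaves a finite tolerance to noise.

#### (iii) Execution errors and imperfect reorientations

Suppose that the direction of motion is deflected by an unobserved random rotation with mean $\rho I$, where $\rho>0$, independent of the frame and of everything the agent knows. This multiplies Eq. (3.1) by $\rho$, and so amounts to replacing $v_0$ by $\rho v_0$.

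We can also allow residual errors after a reorientation, an extension proposed in [4]. Let each reorientation halt the agent for a time $t_s\ge0$ and leave an observed deviation, drawn afresh from a distribution $\nu$. Put $\bar w(v)=\int w(\theta,v)\,\nu(d\theta)$.

**Corollary.** *In this setting, no strategy has positive speed if $\bar w(0)\le z$. Otherwise the rule (3.5) is optimal, with the same curve $b$, and the maximal speed is the unique root of*

$$\bar w(v^*)=z+v^*t_s.\tag{3.16}$$

*Proof.* The function $\bar w$ is continuous, strictly decreasing while positive, and zero at 1. This gives existence and uniqueness of the root when $\bar w(0)>z$.

In Eq. (3.9), the first run now contributes at most 2, and each later run at most $\bar w(v)$. Each pause, except possibly the last, adds $-vt_s$. Thus

$$G-vt_f\le2+vt_s+\big(\bar w(v)-z-vt_s\big)\langle N\rangle .$$

Taking $v=0$ or $v=v^*$ gives the upper bounds. Under (3.5), each run after the first earns exactly $\bar w(v^*)>0$ on average, so the renewal-reward theorem gives speed $v^*$. ∎

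## 4. Discussion

When part of the rotational noise is hidden, an optimal navigator needs a clock as well as a sense of direction. For isotropic Brownian noise and costs below the critical value, the model makes three predictions that could be tested on recorded trajectories.

1. **Runs have a maximal length.** In the model of §2, this is $t_{\max}=\ln(v_0/v^*)/[(d-1)D_2]$ in physical units. A fixed threshold would produce arbitrarily long runs.

2. **At low noise, longer runs end with smaller true errors.** By Eqs. (3.1) and (3.14), the true angle at the end of a run satisfies
$$\langle1-\cos\theta\mid T\rangle=\mu/\alpha-(1/\alpha-1)kT+O(z).$$
A small fixed threshold gives $1-e^{-kT}\cos\theta_a$, which has the opposite trend.

3. **At low noise, rescaled run lengths have a limiting distribution** that depends only on dimension and observability, through Eq. (3.12).

We have not found a closed form for $b$ when $k>0$. At intermediate costs it has to be computed from Eq. (3.7). Our argument also relies on isotropy and on hidden errors accumulating at a constant rate. Anisotropic sensors, or a compass that keeps the hidden error bounded, would change Eq. (3.1) and need a separate analysis.

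## Appendix A. Proof of Lemma 1

For a bounded stopping time, Itô's formula gives

$$\Big\langle\int_0^\tau e^{-kt}\cos X_t\,dt\Big\rangle_\theta=\frac{\cos\theta-\langle e^{-k\tau}\cos X_\tau\rangle_\theta}{n+k}.$$

Hence $0\le w\le2$ and $w(\pi,v)=0$. If $v\ge1$, then $f\le0$ and $w=0$. If $\cos\theta>v$, stopping after a short time gives $w>0$.

As a supremum of nonincreasing affine functions of $v$, the function $w(\theta,\cdot)$ is convex, nonincreasing and lower semicontinuous. Being finite, it is continuous on $[0,\infty)$.

For $\theta<\theta'$, run two copies of $X$ independently until they meet, and together afterwards. They stay ordered. Using the same stopping time for both, and $\langle\cos X_t\rangle_\theta=e^{-nt}\cos\theta$, we obtain

$$0\le w(\theta,v)-w(\theta',v)\le\frac{\cos\theta-\cos\theta'}{n+k}.$$

This gives monotonicity in $\theta$ and joint continuity. ∎

## Appendix B. Proof of Theorem 1(iii) and (iv)

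Throughout, $k>0$. For $0<v<1$, write $b_t=b(ve^{kt})$ and $\tau_v=\inf\{t:X_t\ge b_t\}\le t_v$. By Eq. (3.3), $\tau_v$ attains the supremum in Eq. (3.2). We have $|f|\le2$. Since $b(v)\ge\arccos v$, we also have $f\le0$ on $\{\theta\ge b_t\}$ and $f<0$ on $\{\theta>b_t\}$.

**Continuity.** The set $\{w>0\}$ is open and $b$ is nonincreasing, so $b$ is right-continuous.

Suppose that $b(v_1-)>b(v_1)$ for some $v_1\in(0,1]$. Choose a nondegenerate closed interval $J$ strictly between these two angles, start $X$ at its midpoint $\theta$, and take $v=v_1e^{-kh}$. Since $\cos<v_1$ on $J$, there is $\delta>0$ such that $f\le-\delta$ on $J\times[0,h]$ for all small $h$. Also $U>0$ on $J\times[0,h)$ and $U(\cdot,h)=0$ on $J$.

Let $\sigma$ be the smaller of $h$ and the exit time from $J$. The martingale property gives

$$0<U(\theta,0)\le-\delta\langle\sigma\rangle+2\,\mathbb P(\sigma<h).$$

Since $\mathbb P(\sigma<h)=o(h)$, the right side is $-\delta h+o(h)$, a contradiction.

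**Strict monotonicity.** Suppose that $b\equiv\beta$ on $[v_1,v_4]\subset(0,1)$, with $v_1<v_2<v_3<v_4$. Then $0<\beta<\pi$. Start from $\theta<\beta$, and let $\sigma$ be the smaller of $h_0=k^{-1}\ln(v_4/v_3)$ and the hitting time of $\beta$. Then $\sigma\le\tau_{v_3}$. Using $\tau_{v_3}$ in the problem with charge $v\le v_2$ gives

$$w(\theta,v)\ge(v_3-v_2)\langle\sigma\rangle_\theta .$$

Itô's formula for $\cos X$ gives

$$\cos\theta-\cos\beta\le n\langle\sigma\rangle_\theta+2\,\mathbb P(\sigma=h_0)\le(n+2/h_0)\langle\sigma\rangle_\theta .$$

Thus $w(\theta,v)\ge C(\cos\theta-\cos\beta)_+$ for all $\theta$ and all $v\le v_2$, with $C>0$.

Now start at $\beta$ with $v=v_1$. For small $h$, the supermartingale property gives

$$0=U(\beta,0)\ge Ce^{-kh}\big\langle(\cos X_h-\cos\beta)_+\big\rangle_\beta-2h .$$

But $(\cos X_h-\cos\beta)/\sqrt h$ converges in law to a centred Gaussian of variance $2\sin^2\beta>0$. The right side is therefore positive for small $h$, a contradiction.

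**The integral equation.** We identify the decreasing part of $M$ by an absolute-continuity argument of the kind used by Jacka [13]. Write the Doob–Meyer decomposition of $M$ as a continuous martingale minus a continuous nondecreasing process $K$.

Postponing any stopping time to at least $t+h$ loses at most $2h$. Hence

$$U(X_t,t)\le2h+\langle U(X_{t+h},t+h)\mid X_t\rangle ,$$

and $M_t+4t$ is a submartingale. By uniqueness of the decomposition, $4t-K_t$ is nondecreasing, so $K$ is absolutely continuous.

There are three kinds of times.

- On the open set $\{t:X_t<b_t\}$, the martingale property, applied from each rational time, gives $dK=0$.
- On the open set $\{t:X_t>b_t\}$, we have $U(X_t,t)=0$. The martingale part has finite variation there, so it is constant and $dK=-f\,dt$.
- The set $\{t:X_t=b_t\}$ almost surely has measure zero, because $X_t$ has a density.

Consequently $U(X_t,t)+\int_0^tf\,\mathbf 1_{\{X_s<b_s\}}\,ds$ is a martingale. Evaluating it at $t_v$ gives $w=\Phi_b$, so $b$ solves Eq. (3.7). Optional stopping also gives, for every stopping time of finite mean,

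$$w(\theta,v)-\Big\langle\int_0^\tau f\,dt\Big\rangle_\theta=\langle U(X_\tau,\tau)\rangle_\theta+\Big\langle\int_0^\tau|f|\,\mathbf 1_{\{X_t\ge b_t\}}\,dt\Big\rangle_\theta.\tag{B.1}$$

**Uniqueness of the curve.** We follow Peskir's method [12]. Let $c$ solve Eq. (3.7) in the stated class, and put $c_t=c(ve^{kt})$ and $U^c(\theta,t)=e^{-kt}\Phi_c(\theta,ve^{kt})$. Then $U^c$ vanishes on the curve $c_t$ and at time $t_v$. For every stopping time $\sigma\le t_v$, the strong Markov property gives

$$U^c(\theta,0)=\Big\langle U^c(X_\sigma,\sigma)+\int_0^\sigma f\,\mathbf 1_{\{X_t<c_t\}}\,dt\Big\rangle_\theta.\tag{B.2}$$

Stop on the curve $c_t$ or at $t_v$, whichever comes first. This shows that $\Phi_c(\theta,v)=0$ for $\theta\ge c(v)$, and that $\Phi_c(\theta,v)\le w(\theta,v)$ for $\theta<c(v)$. As $v$ is arbitrary, $U^c\le U$ everywhere and $U^c=0$ on $\{\theta\ge c_t\}$.

Suppose that $c(v)>b(v)$. Start at $c(v)$ and stop on the curve $b_t$ or at $t_v$. The left side of Eq. (B.2) is zero, and $U^c(X_\sigma,\sigma)\le U(X_\sigma,\sigma)=0$. The integral has negative mean, because $f<0$ above $b_t$ and, with positive probability, the path spends time between the two curves. This contradiction shows that $c\le b$ on $(0,1)$.

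Suppose that $c(v)<b(v)$. Start at $c(v)$ and take $\sigma=\tau_v$. Both values of $U^c$ in Eq. (B.2) vanish, so

$$0<w(c(v),v)=\Big\langle\int_0^{\tau_v}f\,\mathbf 1_{\{X_t\ge c_t\}}\,dt\Big\rangle\le0,$$

where the last step uses $c\ge\arccos$. This is again a contradiction. Hence $c=b$, which completes (iii).

**The deadline and strict optimality.** Take $v=v^*$ and $X_0=0$, so that $T=\tau_{v^*}\le t_{\max}$. For any $t<t_{\max}$, the path stays below $b_t>0$ up to time $t$ with positive probability. Hence $t_{\max}$ is the upper end of the distribution of $T$. Also $\mathbb P(T\le t)>0$ for every $t>0$, since $b_t<\pi$. So $T$ is not deterministic.

Consider a rule $\tau$ with finite positive mean, applied independently in each run. By the renewal-reward theorem, its speed is

$$v^*-\frac{z-\langle\int_0^\tau f\,dt\rangle_0}{\langle\tau\rangle}.$$

This equals $v^*$ only if both terms on the right of Eq. (B.1) vanish. The first then forces $\tau\ge T$. The diffusion immediately exceeds its value at time $T$, while $b_t$ does not increase. So on $\{\tau>T\}$ the path spends positive time in $\{X_t>b_t\}$ before $\tau$, and the second term forces $\tau=T$ almost surely.

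Fixed thresholds and Poissonian rules give unbounded run lengths, and timers give deterministic ones, so all differ from $T$. A threshold that is never reached gives zero speed. This proves (iv). ∎
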